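# Exact and asymptotically minimax tests for lack of fit of linear models with many response variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test a linear model with $r$ regressors for $p$ response variables, when the error covariance matrix is completely unknown and there may be no replicates. We construct an affine invariant permutation test whose size is exact in finite samples for all exchangeable errors. Its power is studied for fixed $r$, vanishing leverages and $\limsup p/n<1$. The alternatives are regular ellipsoids whose $k$ effective directions are spread evenly over the design, with $k=o(n)$ and $pk\to\infty$. Under normal errors the test attains the smallest Mahalanobis separation attainable by any test, including the constant. If distance is measured by the covariance matrix of the realized errors, assumed nonsingular, the same power is guaranteed under one condition on the leverages of the errors. This condition is automatic when $p$ is proportional to $n$, so that neither moments nor independence are then needed.

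## 1. Introduction

Let $y_1,\dots,y_n$ be observations on $p$ response variables, taken at fixed design points $x_1,\dots,x_n$, and let $y_i=\eta(x_i)+\varepsilon_i$. In matrix form,

$$Y=H+E,\tag{1.1}$$

where the three matrices are $n\times p$. The covariance matrix of an error, when it exists, is denoted by $\Sigma$. We wish to test the linear model

$$H=XB,\tag{1.2}$$

where $X$ is a known $n\times r$ matrix of rank $r$ with first column $\mathbf 1$, and $B$ is unknown.

With normal errors and enough replicates, (1.2) is tested exactly by Wilks' $\Lambda$. For data without replicates, Ohtaki [20, Section 7] replaced the pure error matrix by an estimator of $\Sigma$ formed from local residuals. That paper notes that the exact null distribution is then unavailable in simple form, and derives a normal limit for fixed $p$ and normal errors. Its stated motivation, however, includes data with large $p$. Three questions remain. Can exactness be recovered without replicates or normality? How small a lack of fit can be detected when $\Sigma$ is unknown and $p$ is comparable with $n$? Does a distribution-free test have to lose power?

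For one response, near-replicate tests that are exact under normality were given by Christensen [6]. Minimax rates were obtained by Horowitz and Spokoiny [15] and by Baraud, Huet and Laurent [3]. Ermakov [9] found the sharp constant for ellipsoids in white noise of known level.

For many responses, the classical tests of linear hypotheses were analysed by Bai and Saranadasa [2], Pan and Zhou [22], Bai et al. [1] and He et al. [14]. These analyses assume normal errors or linear images of independent components, and they describe particular tests. They do not bound the power of all tests, and the Hunt–Stein theorem does not apply to the full linear group. Giri and Kiefer [10] and Schwartz [23] proved local minimaxity in fixed dimension by using a triangular subgroup.

Tests of regression coefficients that are valid for exchangeable errors are due to Lei and Bickel [18], Guan [11] and Wen, Wang and Wang [24]. Hallin, Hlubinka and Hudecová [12] developed multivariate rank tests, with an efficiency theory for fixed $p$.

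We answer the three questions when $r$ is fixed, $\limsup p/n<1$, and the design and the alternative satisfy the conditions of Section 3. For example, take a design sampled from a density on $[0,1]^d$ bounded away from zero and infinity, and a Sobolev ball of radius $L$, $1\le L^2\le p$, and integer order $s>d/2$. Under normal errors the smallest detectable squared Mahalanobis distance is of order

$$L^{2d/(4s+d)}\left\{\frac{p}{n(n-p)}\right\}^{2s/(4s+d)}.\tag{1.3}$$

An exactly distribution-free test attains it with the best possible constant. The main step is an expansion of the test statistic that holds for every fixed error matrix of full rank whose rows are randomly permuted. It takes the place of random matrix theory, and it explains why no model for the errors is needed when $p$ is proportional to $n$. The test uses the smoothness class. Adaptation to unknown smoothness and the case $p/n\to1$ are not treated.

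In Section 2 we introduce the tests and prove their exactness. Section 3 describes the alternatives. In Section 4 we bound the power from below, and in Section 5 we prove the matching bound for all tests. Section 6 treats designs with and without replicates. The facts needed about permutation statistics are proved in the Appendix.

## 2. A class of tests

We write $P(\cdot)$ for the orthogonal projection onto the span of the indicated columns or subspaces, and put $Q=I-P(X)$ and $J=I-\mathbf 1\mathbf 1'/n$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Inequalities between symmetric matrices refer to non-negative definiteness. Let $h=\max_iP(X)_{ii}$.

Choose a matrix $K$, not depending on $Y$, with $0\le K\le Q$. It specifies the directions in which lack of fit is sought. Put $k=\operatorname{tr}K$ and $\kappa=\max_iK_{ii}$. We first remove its diagonal by the device of Hartley, Rao and Kiefer [13].

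**LEMMA 2.1.** *If $h\le1/4$, there is a diagonal matrix $\Delta$ with $\|\Delta\|\le3\kappa$ such that $A=K-Q\Delta Q$ has zero diagonal.*

PROOF. We must solve $\sum_jQ_{ij}^2\Delta_{jj}=K_{ii}$. This system is diagonally dominant, with margin $Q_{ii}^2-\sum_{j\ne i}Q_{ij}^2=Q_{ii}(2Q_{ii}-1)\ge3/8$. ∎

Note that $AX=0$, and in particular $A\mathbf 1=0$. Let $\Pi_0=I$, and let $\Pi_1,\dots,\Pi_M$ be independent uniform permutation matrices. Let $W$ be the span of the columns of $\Pi_0X,\dots,\Pi_MX$. Define

$$R=\{I-P(W)\}Y,\qquad A_j=\Pi_jA\Pi_j',\qquad T_j=\operatorname{tr}A_jP(R)=\operatorname{tr}R'A_jR(R'R)^-.\tag{2.1}$$

For $0<\alpha<1$, the test $\psi_K$ rejects (1.2) if $T_0$ is among the $\lfloor\alpha(M+1)\rfloor$ largest of $T_0,\dots,T_M$, ties being broken at random. It is invariant under $Y\mapsto YG+XB$ for nonsingular $G$. The idea of eliminating permuted copies of the design comes from [18], [24] and [11].

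**THEOREM 2.1.** *Suppose that (1.2) holds and that the rows of $E$ are exchangeable. Then, for all $n$ and $p$, the test rejects with probability exactly $\lfloor\alpha(M+1)\rfloor/(M+1)$. This holds for any fixed symmetric matrix in place of $A$.*

PROOF. Under (1.2), $R=\{I-P(W)\}E$. We may replace $E$ by $\Pi'E$, where $\Pi$ is a further independent uniform permutation matrix. The statistics computed from $(\Pi_0,\dots,\Pi_M;\Pi'E)$ equal those computed from $(\Pi\Pi_0,\dots,\Pi\Pi_M;E)$. The latter $M+1$ permutations are independent and uniform, and $W$ depends on them symmetrically. Hence $T_0,\dots,T_M$ are exchangeable. ∎

REMARK 2.1. If $R$ is replaced by $QY$ and $A$ by $K$, then $T_0$ becomes $p-\operatorname{tr}Y'VY(Y'QY)^{-1}$ with $V=Q-K$. It thus compares a nonparametric estimator of $\Sigma$ with the estimator under the model, as in [20], but with their roles interchanged.

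## 3. Alternatives and conditions

Let $\phi_1,\dots,\phi_{n-r}$ be an orthonormal basis of the range of $Q$, and let $\lambda_j\in[0,\infty]$ measure the roughness of $\phi_j$. For positive definite $\Sigma$ put

$$\delta_j^2=n^{-1}\phi_j'H\Sigma^{-1}H'\phi_j,\qquad\delta^2=\sum_j\delta_j^2.\tag{3.1}$$

Thus $\delta^2$ is the mean squared Mahalanobis distance from $H$ to the model. For $\rho,L>0$ the alternative is

$$\mathcal A(\rho)=\Big\{(H,\Sigma):\ \delta^2\ge\rho^2,\ \sum_j\lambda_j\delta_j^2\le L^2\Big\},\tag{3.2}$$

where $\infty\cdot0=0$. We assume that it is nonempty. No restriction is placed on $\Sigma$. On any design, a ball in a reproducing kernel Hilbert space leads to a set of this form.

As in [9], minimize $\sum v_j^2$ over $v_j\ge0$ subject to $\sum v_j\ge\rho^2$ and $\sum\lambda_jv_j\le L^2$. By the Kuhn–Tucker conditions the solution is

$$v_j=ak_j,\qquad k_j=(1-\lambda_j/\mu)_+,$$

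for some $a>0$ and $0<\mu\le\infty$, with $k_j=0$ whenever $\lambda_j=\infty$. From now on $K=\sum k_j\phi_j\phi_j'$. Complementary slackness gives

$$\rho^2=ak,\qquad\rho^2-L^2/\mu=a\operatorname{tr}K^2.\tag{3.3}$$

Define

$$\gamma=1-\frac pn,\qquad\sigma=\frac{(2p\gamma\operatorname{tr}K^2)^{1/2}}n,\qquad u_n=\Big\{\frac{n(n-p)}{2p}\sum_jv_j^2\Big\}^{1/2}=\frac{\gamma(\rho^2-L^2/\mu)}\sigma.\tag{3.4}$$

All quantities except $r$ and $\alpha$ may depend on $n$. The letters $c$ and $C$ denote positive constants independent of $n$.

CONDITION 1. $\limsup p/n<1$, $M\to\infty$ and $M^2h\to0$.

CONDITION 2. $k=o(n)$, $pk\to\infty$, $\operatorname{tr}K^2\ge ck$ and $\kappa\le Ck/n$.

CONDITION 3. $u_n\to u\in(0,\infty)$.

A suitable $M$ exists whenever $h\to0$. Condition 3 selects the critical size of $\rho$. Condition 2 is verified for two classes of problems in Section 6.

## 4. Asymptotic power

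Conditions 1–3 are assumed throughout this section. They imply $k\ge c$ and $M=o(n^{1/2})$, and

$$\sigma\asymp(pk)^{1/2}/n\asymp\rho^2,\qquad\sigma\to0,\qquad n\sigma\to\infty,\qquad\kappa(p+rM)/n=o(\sigma).\tag{4.1}$$

Put $\bar A=K+3\kappa Q$. Then $-\bar A\le A\le\bar A$, $A\ge K-3\kappa I$, and $\|\bar A\|\le2$ for large $n$. Also $\|A-K\|_F\le3\kappa n^{1/2}=o(k^{1/2})$. Hence

$$A^2\le2\bar A,\quad\bar A_{ii}\le4\kappa,\quad|A_{ij}|\le4\kappa,\quad\|A\|_F^2=\{1+o(1)\}\operatorname{tr}K^2.\tag{4.2}$$

We use one elementary inequality repeatedly. If $F$ is $n\times q$ with $F'F\ge I$, and $P_*$ is a projection of rank at most $q$, then

$$\|P_*-P(F)\|_F^2\le2\operatorname{tr}(I-P_*)P(F)\le2\|(I-P_*)F\|_F^2.\tag{4.3}$$

The following lemma is the main step.

**LEMMA 4.1.** *Let $q\le p+rM$. Let $U$ be obtained by a uniform permutation of the rows of any fixed $n\times q$ matrix whose columns are orthonormal and orthogonal to $\mathbf 1$. Let $\Theta$ be a fixed $n\times q$ matrix with $X'\Theta=0$, and put $P=UU'$ and $\tau=\|\Theta\|_F^2$.*

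*(i) If $\|\Theta\|$ is bounded, then*

$$\operatorname{tr}AP(U+\Theta)\ge\operatorname{tr}AP+\frac{\gamma^2\operatorname{tr}\Theta'K\Theta}{1+\|\Theta\|^2}-o_P(\sigma+\tau).$$

*(ii) If $\tau\le1$, then $\operatorname{tr}AP(X,U+\Theta)=\operatorname{tr}AP(U+\Theta)+o_P(\sigma+\tau)$.*

*(iii) If $\tau\ge t_0>0$ and $\operatorname{tr}\Theta'(Q-K)\Theta\to0$, then $\operatorname{tr}AP(X,U+\Theta)\ge c$ with probability tending to one. Here $c$ depends only on $t_0$ and $\liminf\gamma$.*

PROOF. Put $\bar q=q/(n-1)$, so that $1-\bar q\ge\gamma-o(1)$.

(i) Let $G=(I-P)\Theta$, $P_1=P(U+\Theta)$ and $P_2=P(U+G)$. We have $(U+G)'(U+G)=I+G'G$ and

$$U+G=(U+\Theta)(I-U'\Theta)+\Theta U'\Theta.$$

Therefore (4.3) and (A.1) give

$$\mathrm E\|P_1-P_2\|_F^2\le2\,\mathrm E\|\Theta U'\Theta\|_F^2=2\tau^2/(n-1).\tag{4.4}$$

Since $\|A\|_F^2=o(n)$, it follows that $\operatorname{tr}A(P_1-P_2)=o_P(\tau)$.

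Put $N=I-(I+G'G)^{-1}$. Then $0\le N\le I$, $N\le\Theta'\Theta$, and

$$P_2-P=G(I-N)G'+(GU'+UG')-UNU'-(UNG'+GNU').\tag{4.5}$$

By (A.1),

$$\mathrm E\|\bar A^{1/2}UN^{1/2}\|_F^2\le\mathrm E\operatorname{tr}\bar AU\Theta'\Theta U'\le C\kappa\tau.$$

By the Cauchy–Schwarz inequality, the terms $UNU'$, $UNG'$ and $GNU'$ therefore contribute $O_P(\kappa^{1/2}\tau)$ to $\operatorname{tr}AP_2$.

The first term of (4.5) contributes at least $\|K^{1/2}G\|_F^2/(1+\|\Theta\|^2)-3\kappa\tau$. Here

$$K^{1/2}G=(1-\bar q)K^{1/2}\Theta-K^{1/2}(P-\bar qJ)\Theta,$$

and the last matrix has squared Frobenius norm $O_P(\kappa\tau)$ by (A.8). This gives the main term of (i).

It remains to bound $\operatorname{tr}AGU'=\operatorname{tr}A\Theta U'-f(U)$, where $f(U)=\operatorname{tr}AP\Theta U'$. By (A.2), $\operatorname{tr}A\Theta U'$ has mean zero and variance at most $C\tau/n$. In terms of the rows of $\Theta$ and $U$,

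$$f(U)=\sum_{i\ne j}\sum_lA_{ij}P_{jl}\,\theta_l'u_i.$$

The vector $\mathrm E[P_{jl}u_i]$ depends only on whether $l=i$, $l=j$, or neither. In each case its total coefficient vanishes, because $A\mathbf 1=0$. Thus $\mathrm Ef=0$.

To bound the variance, interchange rows $i$ and $j$ of $U$. This replaces $U$ by $SU$, where $S=I-ww'$ and $w=e_i-e_j$. With $z=Pw-\frac12(w'Pw)w$ we have $SPS-P=-wz'-zw'$, and hence

$$f(U)-f(SU)=w'A(SPS)\Theta U'w+z'\Theta U'Aw+w'\Theta U'Az.\tag{4.6}$$

We use $\|Aw\|^2\le C\kappa$, $\sum_{i<j}ww'=nJ$ and $\mathrm EP=\bar qJ$ to bound the three terms.

- Since $SU$ has the law of $U$ and $Sw=-w$, the first term has the same second moment as $w'AP\Theta U'w$. This is at most $C\kappa\,\mathrm E\|P\Theta U'w\|^2$.
- The square of the second term is at most $C\kappa\{\|\Theta'Pw\|^2+(w'Pw)\|\Theta'w\|^2\}$.
- The square of the third term is at most $\|\Theta'w\|^2\|Az\|^2$. Applying (A.8) to $A^2$ gives $\mathrm E\|Az\|^2\le C\kappa\bar q$.

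In each case the second moments sum over $i<j$ to at most $Cn\kappa\bar q\tau$. By (A.3), $\operatorname{Var}f\le C\kappa\bar q\tau$. Since $n^{-1}+\kappa\bar q=o(\sigma)$, we obtain $\operatorname{tr}AGU'=o_P(\sigma+\tau)$. This proves (i).

(ii) Let the columns of $X_\circ$ be an orthonormal basis of the range of $JX$. There is nothing to prove if $r=1$. Otherwise $P(X,U+\Theta)=P(\mathbf 1)+P_1+P((I-P_1)X_\circ)$. Since $\bar AX=0$, the difference in (ii) is at most

$$\|\bar A^{1/2}P_1X_\circ\|_F^2\big/\lambda_{\min}(I-X_\circ'P_1X_\circ)\tag{4.7}$$

in absolute value. By (4.5),

$$\|(P_2-P)X_\circ\|_F\le C(\|\Theta U'X_\circ\|_F+\|X_\circ'G\|_F).$$

The square of the first norm on the right has expectation at most $C\tau/n$. Since $X_\circ'G=-X_\circ'(P-\bar qJ)\Theta$, the square of the second has expectation at most $Ch\tau$ by (A.8). Together with (4.4), this shows that $\|(P_1-P)X_\circ\|_F^2=o_P(\tau)$.

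Two further applications of (A.8) give $X_\circ'PX_\circ=\bar qI+o_P(1)$ and $\mathrm E\|\bar A^{1/2}PX_\circ\|_F^2\le C\kappa\bar q=o(\sigma)$. Hence (4.7) is $o_P(\sigma+\tau)$.

(iii) Fix $0<c_0<\liminf\gamma$. After multiplying $U$ and $\Theta$ on the right by a fixed orthogonal matrix, we may write $U=[U_1,U_2]$ and $\Theta=[\Theta_1,OD]$. Here $\|\Theta_1\|\le8/c_0$, the matrix $O$ has $m\ge0$ orthonormal columns, and $D$ is diagonal with entries exceeding $8/c_0$. Put $\tau_1=\|\Theta_1\|_F^2$ and $P_*=P(U_1+\Theta_1)$.

By (A.4), $\operatorname{tr}AU_1U_1'=o_P(1)$. Part (i) therefore gives

$$\operatorname{tr}AP_*\ge c\tau_1-o_P(1+\tau_1).$$

The remaining columns of $U+\Theta$ span the range of $F=O+U_2D^{-1}$, and $\|F\|\le2$. Using $A\ge K-3\kappa I$, we get

$$\operatorname{tr}AP(X,U+\Theta)\ge c\tau_1+\tfrac14\|K^{1/2}(I-P_*)F\|_F^2-o_P(1+\tau_1+m).\tag{4.8}$$

If $\tau_1\ge(c_0/8)^2m$, then $\tau_1\ge\min\{t_0,(c_0/8)^2\}$, and the first term proves the assertion.

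Otherwise $m\ge1$. The hypothesis gives $\|K^{1/2}O\|_F^2=m-o(1)$, and (4.3) gives $\|P_*-U_1U_1'\|_F^2\le2\tau_1$. By (A.8),

$$\|K^{1/2}(I-P_*)F\|_F\ge m^{1/2}\{c_0-\sqrt2\,c_0/8-c_0/8-o_P(1)\}.$$

Now the second term of (4.8) proves the assertion. ∎

To state a result that does not require $\Sigma$ to exist, put

$$\tilde\Sigma=E'JE/(n-p),$$

and define $\tilde\delta_j$ and $\tilde\delta$ by (3.1) with $\tilde\Sigma$ in place of $\Sigma$. The divisor makes $\tilde\Sigma^{-1}$ asymptotically unbiased for $\Sigma^{-1}$ under normality. Let $\Phi$ be the standard normal distribution function, and let $\Phi(z_\alpha)=1-\alpha$.

**THEOREM 4.1.** *Suppose that Conditions 1–3 hold and that the rows of $E$ are exchangeable. Suppose that $\tilde\Sigma$ is nonsingular with probability tending to one, and that*

$$\tilde\delta^2\ge\{1-o_P(1)\}\rho^2,\qquad\sum_j\lambda_j\tilde\delta_j^2\le\{1+o_P(1)\}L^2.\tag{4.9}$$

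*Then $\liminf\mathrm E\psi_K\ge1-2/(\alpha u^2)$. If moreover*

$$k\sum_iP(JE)_{ii}^2=o_P(p^2),\tag{4.10}$$

*then*

$$\liminf\mathrm E\psi_K\ge\Phi(u-z_\alpha).\tag{4.11}$$

*Condition (4.10) holds for all errors if $k=o(p)$, and in particular if $\liminf p/n>0$.*

PROOF. The last assertion follows from $\sum_iP(JE)_{ii}^2\le p$.

As in Theorem 2.1, we may take $\Pi_0,\dots,\Pi_M$ independent and uniform, with $Y=\Pi_0H+E$. Conditions (4.9) and (4.10) are unaffected by the order of the rows of $E$. By conditioning, it suffices to treat deterministic sequences $E$ that satisfy them with $o$ in place of $o_P$. Put

$$U=JE(E'JE)^{-1/2},\qquad\Theta=QH(E'JE)^{-1/2},\qquad P=UU',\qquad Z_j=\operatorname{tr}A_jP.$$

The $Z_j$ are independent and identically distributed. By (A.4) and Lemma A.1 they have mean zero and variance at most $\{1+o(1)\}\sigma^2$. With $\tau=\|\Theta\|_F^2$, condition (4.9) gives

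$$\gamma\tau\ge\{1-o(1)\}\rho^2,\qquad\gamma\operatorname{tr}\Theta'(Q-K)\Theta\le\{1+o(1)\}L^2/\mu=O(\sigma).\tag{4.12}$$

Passing to subsequences, we may assume that either $\tau\to0$ or $\tau\ge t_0>0$. Let $V_j$ be the span of the columns of $J\Pi_lX$, $l\ne j$. Its law is invariant under permutations, so

$$\mathrm E\|P(V_j)U\|_F^2\le rMp/(n-1)=o(p).\tag{4.13}$$

*The statistics $T_j$, $j\ge1$.* We have $P(R)=P(W,Y)-P(W)$. Condition on all the permutations except $\Pi_j$, and apply Lemma 4.1(ii), with zero in place of $\Theta$, to each of these two projections. This gives

$$T_j=\operatorname{tr}A_jP^{(j)}+o_P(\sigma),\qquad P^{(j)}=P\big(\{I-P(V_j)\}(U+\Pi_0\Theta)\big).$$

The projection $P^{(j)}$ is independent of $\Pi_j$ and has rank at most $p$. Hence $T_j=O_P(\sigma)$ by (A.4). Moreover, (4.3) gives

$$\|P^{(j)}-P\|_F^2\le4\tau+4\|P(V_j)U\|_F^2.$$

If $\tau\to0$, then (4.13) and (A.4) yield

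$$T_j=Z_j+o_P(\sigma).\tag{4.14}$$

The remainders have the same law for all $j\ge1$.

*The statistic $T_0$.* Let $\tilde X=[\Pi_1X_\circ,\dots,\Pi_MX_\circ]$, whose columns span $V_0$. By (A.1) and (A.8), both $\tilde X'\tilde X-I$ and $\tilde X'\{P-pJ/(n-1)\}\tilde X$ have expected squared Frobenius norm $O(M^2/n+Mh)=o(1)$. Thus $v'Pv\le p/n+o_P(1)$ uniformly over unit vectors $v\in V_0$. Consequently, with probability tending to one,

$$cI\le\Gamma\le I,\qquad\text{where }\Gamma=I-U'P(V_0)U.$$

Let $U^+$ consist of an orthonormal basis of $V_0$ followed by the columns of $\{I-P(V_0)\}U\Gamma^{-1/2}$. Let $\Theta^+=[0,\Theta\Gamma^{-1/2}]$. Then

$$P(W,Y)=P(\Pi_0X,\,U^++\Pi_0\Theta^+),\qquad\Theta\Theta'\le\Theta^+\Theta^{+\prime}\le C\,\Theta\Theta'.$$

Conditionally on $\Pi_1,\dots,\Pi_M$, Lemma 4.1 applies to $\Pi_0'U^+$ and $\Theta^+$. Its part (ii) also gives $\operatorname{tr}A_0P(W)=\operatorname{tr}A_0P(V_0)+o_P(\sigma)$, which is $o_P(1)$ by (A.4).

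If $\tau\ge t_0$, part (iii) and (4.12) show that $T_0\ge c$ with probability tending to one. Then $\Pr(T_1\ge T_0)\to0$.

If $\tau\to0$, we use parts (i) and (ii). By (4.3), (4.13) and (A.4), $\operatorname{tr}A_0\{P(U^+)-P(V_0)\}=Z_0+o_P(\sigma)$. Therefore (4.12) and (3.4) give

$$T_0\ge Z_0+\{1-o_P(1)\}\gamma^2\tau-\gamma L^2/\mu-o_P(\sigma)\ge Z_0+u\sigma-o_P(\sigma).\tag{4.15}$$

Chebyshev's inequality now gives $\Pr(T_1\ge T_0)\le2/u^2+o(1)$.

The test accepts only if at least $\lfloor\alpha(M+1)\rfloor$ of $T_1,\dots,T_M$ are at least $T_0$. Markov's inequality proves the first assertion, and shows that the power tends to one when $\tau\ge t_0$. This last step is a two-moment argument of the kind used in [16].

*The sharp bound.* Suppose that $\tau\to0$ and that (4.10) holds. Let $P^\circ$ be as in Lemma A.1. Along a subsequence, $\|P^\circ\|_F^2/(p\gamma)\to t^2$ for some $t\in[0,1]$.

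If $t>0$, apply Theorem A.1 to $A/\|A\|_F$ and $P^\circ/\|P^\circ\|_F$. By (4.2), Condition 2 and Lemma A.1, the quantity (A.5) is at most

$$C\Big\{\frac1{pk}+\Big(\frac{n\kappa}k+\frac{n^2\kappa^2}k\Big)\frac{\sum_iP_{ii}^2}{p^2}\Big\}\le C\Big\{\frac1{pk}+\frac{k\sum_iP_{ii}^2}{p^2}\Big\}\to0.$$

Hence $Z_j/\sigma$ converges in law to $N(0,t^2)$. This also holds for $t=0$, by (A.4).

Since $M\to\infty$, (4.14) shows that the critical order statistic of $T_1/\sigma,\dots,T_M/\sigma$ converges in probability to $tz_\alpha$. By (4.15), the limiting power is at least $\Phi(u/t-z_\alpha)\ge\Phi(u-z_\alpha)$, where the first expression is read as 1 when $t=0$. ∎

**COROLLARY 4.1.** *Suppose that Conditions 1–3 hold. Let the errors be independent and identically distributed with mean zero and covariance matrix $\Sigma$. Assume either that*

*(a) they are normal, or that*

*(b) $p=o(n)$ and $\mathrm E(v'\varepsilon_1)^4\le C(v'\Sigma v)^2$ for all $v$.*

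*Then $\liminf\inf_{\mathcal A(\rho)}\mathrm E\psi_K\ge\Phi(u-z_\alpha)$.*

PROOF. By invariance take $\Sigma=I$, and consider any sequence of alternatives.

(a) For a unit vector $v$, the variable $v'\tilde\Sigma^{-1}v$ has the law of $(n-p)/\chi^2_{n-p}$. Hence $\mathrm E|\tilde\delta_j^2-\delta_j^2|=o(1)\delta_j^2$ uniformly in $j$, which gives (4.9). Each $P(JE)_{ii}$ is $1-1/n$ times a beta variable with parameters $p/2$ and $(n-1-p)/2$. Thus $\sum_iP(JE)_{ii}^2=O_P(p^2/n)$, which gives (4.10).

(b) Under this moment condition, Oliveira [21, Theorem 1.1] shows that, with probability at least $1-\beta$,

$$n^{-1}E'E\ge\big[1-C\{(p+\log(2/\beta))/n\}^{1/2}\big]I.$$

Since $\|\bar\varepsilon\|^2=O_P(p/n)$, we get $\tilde\Sigma\ge\{1-o_P(1)\}I$. This gives the second part of (4.9). Together with $\mathrm E\|\varepsilon_1\|^4\le Cp^2$, it also gives $\sum_iP(JE)_{ii}^2=O_P(p^2/n)$. Finally, with $\Psi=H'QH/n$, the Cauchy–Schwarz inequality yields

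$$\tilde\delta^2=\operatorname{tr}\Psi\tilde\Sigma^{-1}\ge(\operatorname{tr}\Psi)^2/\operatorname{tr}\Psi\tilde\Sigma.\tag{4.16}$$

Chebyshev's inequality gives $\operatorname{tr}\Psi\tilde\Sigma\le\{1+o_P(1)\}\operatorname{tr}\Psi$, and $\operatorname{tr}\Psi=\delta^2$. ∎

## 5. An upper bound for the power of all tests

In this section the errors are independent and $N_p(0,\Sigma)$. The competing tests need not be invariant, and their level is required only under normality. The triangular reduction and the weights $\omega_l$ below follow the fixed-dimensional local theory of [10] and [23].

**THEOREM 5.1.** *Suppose that Conditions 1–3 hold. Let $\psi_n$ be any tests of (1.2) that have level $\alpha$ under normal errors, for all $B$ and $\Sigma$. Then, for every $0<\epsilon<1$,*

$$\limsup\ \inf_{\mathcal A((1-\epsilon)\rho)}\mathrm E\psi_n\le\Phi\{(1-\epsilon)u-z_\alpha\}.$$

PROOF. The hypothesis and the alternative are invariant under $Y\mapsto YG+XB$, where $G$ is upper triangular with unit diagonal. This group is nilpotent, and hence amenable. By the Hunt–Stein theorem there is an invariant level $\alpha$ test whose smallest power over the alternative is at least that of $\psi_n$; see [17, Sections 6.5 and 8.5] and [5]. We may therefore assume that $\psi_n$ is invariant.

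Let $y^{(l)}$ be the $l$th column of $Y$, and put

$$R_l=I-P(X,y^{(1)},\dots,y^{(l-1)}),\qquad z^{(l)}=R_ly^{(l)}.$$

An element of the group maps $Y$ to $[z^{(1)},\dots,z^{(p)}]$. Thus the test depends only on these vectors. Note that $R_l$ is a function of $z^{(1)},\dots,z^{(l-1)}$.

*A prior distribution.* Discard the indices $j$ with $\lambda_jv_j>L^2(p/k)^{1/2}$. There are at most $(k/p)^{1/2}=o(k)$ of them. Summing over the remaining indices, put

$$D=(1-\epsilon)n\sum v_j\phi_j\phi_j'.$$

Let $\omega_l$, $1\le l\le p$, be proportional to $(1-l/n)^{-2}$ and have sum one. Then $\omega_l\le C/p$. Take $\Sigma=I$, and let the columns of $H$ be independent with laws $N_n(0,\omega_lD)$.

Under this prior, $\delta^2$ has mean $\{1-\epsilon+o(1)\}\rho^2$ and variance at most $C\rho^4/(pk)$. The sum $\sum\lambda_j\delta_j^2$ has mean at most $(1-\epsilon)L^2$ and variance at most $CL^4(pk)^{-1/2}$. Hence the prior probability of $\mathcal A((1-\epsilon)\rho)$ tends to one. It suffices to bound the power averaged over the prior.

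*The likelihood ratio.* Given its predecessors, $z^{(l)}$ has law $N(0,R_l)$ under $H=0$, and law $N(0,R_l+\omega_lR_lDR_l)$ under the mixture. Let $t_{li}$ be the eigenvalues of $\omega_lR_lDR_l$ on the range of $R_l$. The log likelihood ratio is

$$\ell_n=\frac12\sum_{l,i}\Big\{\frac{t_{li}}{1+t_{li}}\xi_{li}^2-\log(1+t_{li})\Big\}.$$

Under $H=0$ the $\xi_{li}$ are independent standard normal variables, and the $t_{li}$ depend only on the preceding columns. By Condition 3, $na\asymp(p/k)^{1/2}$. Therefore $\max t_{li}\le C(pk)^{-1/2}\to0$.

Under $H=0$, $R_l$ is a uniformly distributed projection of rank $n-r-l+1$ in the range of $Q$. Its mean is $\{1-(l-1)/(n-r)\}Q$, and its entries in the basis $(\phi_j)$ have variances at most $C/n$. Consequently

$$\mathrm E\|D^{1/2}(R_l-\mathrm ER_l)D^{1/2}\|_F^2\le C(\operatorname{tr}D)^2/n=o(\operatorname{tr}D^2)$$

uniformly in $l$. It follows that

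$$\sum_{l,i}t_{li}^2=\{1+o_P(1)\}\operatorname{tr}D^2\sum_l\omega_l^2(1-l/n)^2=\{1+o_P(1)\}\frac{\operatorname{tr}D^2}{\sum_l(1-l/n)^{-2}}.$$

The denominator is $\{1+o(1)\}p/\gamma$, and the numerator is $\{(1-\epsilon)^2+o(1)\}n^2\sum_jv_j^2$. Thus $\sum t_{li}^2\to2u_*^2$ in probability, where $u_*=(1-\epsilon)u$.

A Taylor expansion gives

$$\ell_n=\frac12\sum\frac{t_{li}}{1+t_{li}}(\xi_{li}^2-1)-\frac14\sum t_{li}^2+o_P(1).$$

The first sum is a martingale, and $\sum t_{li}^4\to0$ in probability. By the martingale central limit theorem, $\ell_n$ converges in law to $N(-u_*^2/2,u_*^2)$. The Neyman–Pearson lemma and Le Cam's third lemma now bound the limiting average power by $\Phi(u_*-z_\alpha)$. ∎

REMARK 5.1. By Corollary 4.1(a), $\psi_K$ guarantees the limiting power $\Phi(u-z_\alpha)$ at distance $\rho$. By Theorem 5.1, no test guarantees it at distance $(1-\epsilon)\rho$. Thus $\psi_K$ has the minimax separation, including the constant. Under Conditions 1–3, exact validity for all exchangeable errors costs nothing asymptotically at the normal model.

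REMARK 5.2. Some restriction on $p$ is necessary. If $p>n-r$, then $z^{(p)}=0$. The reduction above, applied to alternatives with $\Sigma=I$ in which only the last column of $H$ is nonzero, shows that no test has guaranteed power above $\alpha$.

## 6. Some special cases

We first let the lack of fit lie in a given subspace of the range of $Q$, of dimension $k$. Put $\lambda_j=0$ on this subspace and $\lambda_j=\infty$ on its complement. Then $K$ is the projection onto the subspace, the test does not depend on $\rho$ or $L$, and

$$u_n=\rho^2\{n(n-p)/(2pk)\}^{1/2}.\tag{6.1}$$

This covers the multivariate analysis of variance and the classical test based on pure error. For example, suppose that there are $g>r$ distinct design points, each replicated at least $cn/g$ times. Then $k=g-r$, and Condition 2 holds if $g=o(n)$ and $pg\to\infty$. For two samples, $\Phi(u-z_\alpha)$ is the limiting power of Hotelling's test found in [2]. Theorem 5.1 shows that it cannot be improved in the minimax sense.

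**COROLLARY 6.1.** *Suppose that Conditions 1 and 2 hold in this case. Let the errors be independent and identically distributed, with any law having a nonsingular covariance matrix. Suppose that $\tilde\Sigma$ is nonsingular with probability tending to one. If $n\delta^2/(pk)^{1/2}\to\infty$, then the power of $\psi_K$ tends to one.*

*If $n\rho^2/(pk)^{1/2}\to0$, then no level $\alpha$ test has limiting guaranteed power above $\alpha$ on $\mathcal A(\rho)$, even for normal errors.*

PROOF. By (4.16) and Markov's inequality, $\delta^2/\tilde\delta^2=O_P(1)$. Hence (4.9) holds at the radius given by (6.1) for every fixed $u$. Let $u\to\infty$ in the first assertion of Theorem 4.1. The second statement follows from Theorem 5.1 on letting $u\to0$. ∎

We next consider data without replicates. Let $\|\cdot\|_s$ be the norm of the Sobolev space $W^{s,2}([0,1]^d)$, where $s>d/2$ is an integer. Let the columns of $X$ be the values of fixed, linearly independent functions $f_1=1,f_2,\dots,f_r$ in this space. The alternative consists of the functions $\eta=B'f+g$ with

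$$\sum_{l=1}^p\|(\Sigma^{-1/2}g)_l\|_s^2\le L^2,\qquad\delta\ge\rho.$$

For a scalar function $g$, write $g(x)$ for its vector of values at the design points. On the range of $Q$, diagonalize the quadratic form

$$\min\{\|g\|_s^2:Qg(x)=v\}=n^{-1}\sum_j\lambda_j(\phi_j'v)^2.$$

The alternative is then exactly (3.2).

**COROLLARY 6.2.** *Let the design points be sampled independently from a density on $[0,1]^d$ that is bounded away from zero and infinity. Suppose that $\limsup p/n<1$, $1\le L^2\le p$, $M\to\infty$ and $M=o(n^{1/2})$. For almost every design sequence and every $u>0$ there is a radius $\rho$, with $\rho^2$ of the order (1.3), for which Conditions 1–3 hold. Hence Theorem 4.1, Corollary 4.1 and Theorem 5.1 apply at this radius.*

PROOF. Almost surely $X'X/n$ has a positive definite limit. Thus $h=O(1/n)$, and Condition 1 holds. By the Chernoff bound, almost surely for large $n$, every dyadic cube of volume at least $(\log n)^2/n$ contains a number of points comparable with $n$ times its volume.

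Write $\|v\|_n^2=\|v\|^2/n$. Partition the unit cube into dyadic cubes of side $\ell$, where $\ell^d\ge C(\log n)^2/n$. By the Bramble–Hilbert lemma, $g$ is approximated on each cube by a polynomial of degree less than $s$. The squared uniform error is at most $C\ell^{2s-d}$ times the squared Sobolev norm on that cube. The piecewise polynomial approximation therefore has squared error at most $C\ell^{2s}\|g\|_s^2$ in $\|\cdot\|_n$.

Conversely, take one smooth bump in each cube. Linear combinations of these bumps satisfy $\|g\|_s^2\le C\ell^{-2s}\|g(x)\|_n^2$, and those orthogonal to $X$ form a space of dimension at least $\ell^{-d}-r$. The Courant–Fischer theorem now gives

$$\#\{j:\lambda_j\le t\}\asymp t^{d/(2s)}\qquad\text{for }C\le t^{d/(2s)}\le cn/(\log n)^2.\tag{6.2}$$

For large $\mu$ in this range put $a=L^2/\sum\lambda_jk_j$ and $\rho^2=ak$. Then $v_j=ak_j$ satisfies the Kuhn–Tucker conditions. By (6.2),

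$$k\asymp\operatorname{tr}K^2\asymp\mu^{d/(2s)},\qquad\rho^2\asymp L^2/\mu,\qquad u_n\asymp L^2\{n(n-p)/p\}^{1/2}\mu^{-1-d/(4s)}.$$

By continuity we can choose $\mu$ so that $u_n=u$, and this gives (1.3). For this choice $k\to\infty$ and $k\le Cn^{3d/(4s+d)}$. The exponent is less than one, so $\mu$ does lie in the range of (6.2), and $k=o(n)$.

It remains to bound $\kappa$. The modulus of a polynomial of degree less than $s$ on a cube exceeds half its maximum throughout a dyadic subcube of comparable side. Combined with the approximation above, this gives

$$\sup|g|^2\le C\ell^{-d}\{\|g(x)\|_n^2+\ell^{2s}\|g\|_s^2\}.\tag{6.3}$$

A vector $v$ in the range of $K$ equals $Qg(x)$ for some $g$ with $\|g\|_s^2\le\mu\|v\|_n^2$. The least squares coefficients of $g(x)$ on $X$ are $O(\|g\|_s)$. Hence $v$ itself is the vector of values of a function with squared norm at most $C\mu\|v\|_n^2$. Taking $\ell^{-2s}\asymp\mu$ in (6.3) gives $v_i^2\le Ck\|v\|^2/n$. Since $K$ is dominated by the projection onto its range, $\kappa\le Ck/n$. ∎

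## Appendix. Moments and limit laws of some permutation statistics

Let $n\ge6$, and let $\pi$ be a uniform permutation with matrix $\Pi$. We use three standard facts. If $x'\mathbf 1=0$, then

$$\mathrm E\,\Pi xx'\Pi'=\|x\|^2J/(n-1).\tag{A.1}$$

If $(c_{il})$ has zero row and column sums, then

$$\mathrm E\sum_ic_{i\pi(i)}=0,\qquad\operatorname{Var}\sum_ic_{i\pi(i)}=\sum_{i,l}c_{il}^2/(n-1).\tag{A.2}$$

A superscript $ij$ denotes the value after $\pi(i)$ and $\pi(j)$ are interchanged. The spectral gap of random transpositions [8] gives, for every function $f$ of $\pi$,

$$\operatorname{Var}f\le\frac1{2n}\sum_{i<j}\mathrm E(f^{ij}-f)^2.\tag{A.3}$$

Let $\mathcal O$ be the space of symmetric matrices with zero diagonal and zero row sums. In this Appendix $A_i$ denotes the $i$th row of $A$. The variance formula below is a case of Mantel's formula [19]. The limit theorem is a permutation analogue of de Jong's theorem [7], proved by Stein's method; see [4] for earlier limit theorems for such statistics.

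**THEOREM A.1.** *Let $A,B\in\mathcal O$ and $Z=\sum_{i,j}A_{ij}B_{\pi(i)\pi(j)}$. Then*

$$\mathrm EZ=0,\qquad\operatorname{Var}Z=\frac{2\|A\|_F^2\|B\|_F^2}{n(n-3)}.\tag{A.4}$$

*If $\|A\|_F=\|B\|_F=1$ and*

$$\zeta=\operatorname{tr}A^4\operatorname{tr}B^4+n\sum_i\|A_i\|^4\sum_i\|B_i\|^4+n^2\sum_{i,j}A_{ij}^4\sum_{i,j}B_{ij}^4\to0,\tag{A.5}$$

*then $nZ/\sqrt2$ converges in law to $N(0,1)$.*

For a general symmetric $B$, the statistic is unchanged when $B$ is replaced by its orthogonal projection $B^\circ$ onto $\mathcal O$. The variance in (A.4) is then an upper bound.

PROOF. Normalize both Frobenius norms to one. Put $\beta_{ij}=B_{\pi(i)\pi(j)}$ and $D_i=\sum_lA_{il}\beta_{il}$, so that $Z=\sum_iD_i$. For $i\ne j$,

$$D_i^{ij}=\sum_{l\ne i,j}A_{il}\beta_{jl}+A_{ij}\beta_{ij},\qquad Z^{ij}-Z=2(D_i^{ij}+D_j^{ij}-D_i-D_j).$$

The zero row sums give $\sum_{j\ne i}D_i^{ij}=\sum_{j\ne i}D_j^{ij}=0$. Hence, for any $f$,

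$$\sum_{j\ne i}\mathrm E\,D_if(Z^{ij})=\sum_{j\ne i}\mathrm E\,D_i^{ij}f(Z)=0,\qquad\sum_{j\ne i}(Z^{ij}-Z)=-2\{(n-2)D_i+Z\}.$$

Expand $f(Z^{ij})$ about $Z$, sum over $i$, and apply Hölder's inequality to the remainder. This gives

$$(n-1)\,\mathrm EZf(Z)=2\,\mathrm E\Big[\Big\{(n-2)\sum_iD_i^2+Z^2\Big\}f'(Z)\Big]+O\Big(n\|f''\|_\infty\sum_i\mathrm E|D_i|^3\Big).\tag{A.6}$$

Conditioning on $\pi(i)$ and using (A.2), we find $\mathrm E\sum_iD_i^2=1/\{n(n-2)\}$. The choices $f=1$ and $f(z)=z$ prove (A.4).

By Stein's characterization of the normal law, the limit theorem follows from (A.6) once we show that $n^3\sum_i\mathrm E|D_i|^3\to0$ and that $n^2\sum_iD_i^2\to1$ in $L^2$.

For this we need a fourth moment bound. Let $x,y,\tilde x,\tilde y\in\mathbb R^m$ have zero sums. For a uniform permutation $\pi$ of $m\ge4$ indices, put $S_1=\sum x_l\tilde x_{\pi(l)}$ and $S_2=\sum y_l\tilde y_{\pi(l)}$. Put $b=\sum x_l^2y_l^2$, and define $\tilde b$ likewise. Then

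$$\mathrm ES_1^2S_2^2\le\frac{1+C/m}{m^2}\|x\|^2\|y\|^2\|\tilde x\|^2\|\tilde y\|^2+\frac C{m^2}(x'y)^2(\tilde x'\tilde y)^2+\frac Cmb\tilde b.\tag{A.7}$$

To see this, group the four indices according to their coincidences. A pattern with $e$ distinct indices contributes the product of its two sums over distinct indices, divided by $m(m-1)\cdots(m-e+1)$. For $e=1$ the sum for $x,y$ is $b$. For $e=2$ it is $-b$, or $(x'y)^2-b$, or, for just one pattern, $\|x\|^2\|y\|^2-b$. For $e\ge3$ it is $O(\|x\|^2\|y\|^2)$, by inclusion–exclusion and the zero sums. Adding these contributions gives (A.7).

Apply (A.7) with $x=y$ and $\tilde x=\tilde y$, conditionally on $\pi(i)$. This gives $\sum_i\mathrm ED_i^4\le C\zeta/n^4$. By the Cauchy–Schwarz inequality, $n^3\sum_i\mathrm E|D_i|^3\le C\zeta^{1/2}\to0$.

Next condition on $\pi(i)$ and $\pi(j)$, where $i\ne j$. For $l\ne i,j$ put

$$x_l=A_{il}+A_{ij}/(n-2),\qquad y_l=A_{jl}+A_{ij}/(n-2),$$

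and form $\tilde x,\tilde y$ from $B$ in the same way. Then $D_i=S_1+e_{ij}$ and $D_j=S_2+e_{ij}$, where $e_{ij}=A_{ij}\beta_{ij}(n-1)/(n-2)$. Summing over $i\ne j$, we have

$$\sum\|x\|^2\|y\|^2\le1,\qquad\sum(x'y)^2\le C\operatorname{tr}A^4,\qquad\sum b\le C\sum_i\|A_i\|^4,$$

and the same bounds hold for $B$. Averaging (A.7) over $(\pi(i),\pi(j))$ gives

$$\sum_{i\ne j}\mathrm ES_1^2S_2^2\le(1+C/n+C\zeta)/n^4.$$

Direct expansion gives $\sum_i\mathrm E(\sum_je_{ij}^2)^2\le C\zeta/n^4$. With the bound on $\sum_i\mathrm ED_i^4$, this implies $\sum_{i\ne j}\mathrm E(D_iD_j-S_1S_2)^2\le C\zeta/n^4$. Therefore $\mathrm E(n^2\sum_iD_i^2)^2\le1+o(1)$. Since the mean of $n^2\sum_iD_i^2$ tends to one, the proof is complete. ∎

**LEMMA A.1.** *Let $P$ be a projection of rank $q$ with $P\mathbf 1=0$, and let $\bar q=q/(n-1)$. Then*

$$\|P^\circ\|_F^2\le q(1-\bar q),\qquad\|P^\circ\|\le C,\qquad\sum_{i,j}(P^\circ_{ij})^4\le\sum_i\|P_i^\circ\|^4\le C\sum_iP_{ii}^2.$$

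*If the rows and columns of $P$ are permuted by $\pi$, then for every $B\ge0$ with $B\mathbf 1=0$ and every $y$ with $y'\mathbf 1=0$,*

$$\mathrm E\|B^{1/2}(P-\bar qJ)y\|^2\le C\bar q\,\|y\|^2\max_iB_{ii}.\tag{A.8}$$

PROOF. Put $g_i=n(P_{ii}-q/n)/(n-2)$, so that $\sum g_i=0$ and $\sum g_i^2\le Cq$. The matrix $P-\bar qJ-J\operatorname{diag}(g)J$ belongs to $\mathcal O$, and the two subtracted matrices are orthogonal to $\mathcal O$. It therefore equals $P^\circ$. This representation gives the first two bounds, and also $\|P_i^\circ\|^2\le C(P_{ii}+q/n)$. The third bound follows because $\sum_iP_{ii}^2\ge q^2/n$.

For $x'\mathbf 1=0$ we have, after permutation,

$$x'(P-\bar qJ)y=\sum_ix_iy_ig_{\pi(i)}+x'P^\circ y.$$

By (A.2) and (A.4), its second moment is at most $C\bar q\,(\sum_ix_i^2y_i^2+\|x\|^2\|y\|^2/n)$. Summing over the columns $x$ of $B^{1/2}$ proves (A.8). ∎
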